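\documentclass[12pt]{article}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Reg}{\mathsf{Regret}}

\title{Logarithmic Regret under Dynamic Selection:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Li, Luo, and Zhang that the
IV-Greedy algorithm has logarithmic regret in contextual bandits with endogenous
covariates. We center each sample moment at its conditional mean given the past.
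A single scalar Chernoff bound then controls all the sampling noise, however the
algorithm behaves, and the feedback between data and actions reduces to one
deterministic inequality. The argument needs only an exponential moment of the
noise. It also yields asymptotic normality of the terminal estimate in a few lines.
\end{abstract}

\section{Introduction}

This paper revisits the analysis of online learning from endogenous data. Suppose
that a platform chooses what to show each user on the basis of covariates that are
correlated with the unobserved part of the reward. Its estimates are then biased.
The estimates also determine which observations are collected next, so the bias can
sustain itself. \citet{LLZ21}, henceforth LLZ, identified this problem and designed
an algorithm, IV-Greedy, that solves it with instrumental variables (IVs) and
two-stage least squares (2SLS). Their main theorem says that its regret over $T$
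periods is $\mathcal{O}(\log T)$.

The obstacle to proving the theorem is a circularity. The 2SLS estimate is accurate
when the sample cross-moment matrix of the instruments and regressors is far from
singular. But this matrix depends on the arms pulled, and hence on all earlier
estimates. LLZ resolve the circularity by a ``zig-zag'' induction on probabilities.
They compare the matrix with the one that an oracle would have generated from the
same covariates, and bound the difference by a count of near-ties between arms.
This comparison is valid only if the earlier estimates are accurate, so failure
probabilities are passed back and forth between two sequences of events. The proof
uses eleven lemmas and two corollaries.

Our contribution is a proof in which the circularity never enters a tail bound. A
sample moment minus its conditional mean is a martingale difference, whether or not
the earlier estimates are accurate. Thus one event, whose probability is bounded at
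the outset, controls the noise in every regression that the algorithm runs. What
remains is the conditional mean, and this is controlled by the same one-period
estimate that is needed to bound the regret. A three-line deterministic induction
then keeps the estimates in a fixed ball around the truth.

The proof consists of three elementary lemmas and a harmonic sum. It has no oracle
sample path, near-tie counts, shrinking confidence radii, or recursion on
probabilities. It needs neither matrix concentration nor a separate tail bound for
the initial phase. It also gives somewhat more than the original: the noise may be
sub-exponential, and the bound covers all phase lengths.

Our argument builds on the literature on greedy contextual bandits. The conversion
of squared estimation error into regret through a margin condition is standard
\citep{GZ13,BBK21}. \citet{BBK21} show that a greedy policy succeeds with positive
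probability by keeping its estimates near the truth. \citet{LHO25} use an induction
between good choices and good estimates to analyze random sampling followed by a
greedy Lasso policy. \citet{OIZ21} compare a Gram matrix with its conditionally
expected counterpart. These papers assume exogenous covariates. More broadly,
trapping an iteration near a stable point by bounding its martingale noise is a
familiar idea in stochastic approximation \citep{Borkar02}. We claim none of these
devices as new. Our point is that they can replace the zig-zag induction. From LLZ
we keep the 2SLS error formula, the stacking of the initial regressions, and the
final step of bounding regret by the second moment of an i.i.d.\ average.

The paper also relates to other work on bandits with instruments
\citep{Kallus18,ZCS22,DB23}. That work concerns different models and algorithms,
and we know of no other proof of LLZ's theorem.

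Section~\ref{sec:background} sets up the model, and Section~\ref{sec:algorithm}
describes the algorithm. Section~\ref{sec:results} states the results and explains
the argument. Section~\ref{sec:conclusions} concludes. The Appendix contains the
complete proofs.

\section{Background}\label{sec:background}

In period $t=1,\ldots,T$, an agent sees covariates $v_t\in\R^p$ and instruments
$z_t\in\R^q$. She chooses an arm $a_t\in\{1,\ldots,K\}$, where $K\ge2$, and earns
\[
R_t=v_t^\top\alpha_{a_t}+\varepsilon_t=\widetilde v_t^\top\alpha+\varepsilon_t .
\]
Here $\alpha\in\R^{Kp}$ stacks the unknown vectors $\alpha_1,\ldots,\alpha_K$, and
$\widetilde v_t\in\R^{Kp}$ has $v_t$ in block $a_t$ and zeros elsewhere. The noise
$\varepsilon_t$ may be correlated with $v_t$.

Let $a_t^*$ maximize $v_t^\top\alpha_i$ over $i$, and let $v_t^*\in\R^{Kp}$ have
$v_t$ in block $a_t^*$ and zeros elsewhere. The regret is
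\[
\Reg(T)\coloneqq\sum_{t=1}^T\E[r_t],
\qquad r_t\coloneqq(v_t^*-\widetilde v_t)^\top\alpha\ge0 .
\]
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of
a matrix.

\section{IV-Greedy Algorithm}\label{sec:algorithm}

\subsection{Structure}

LLZ's algorithm takes integers $1\le T_1<T_2<T$ as inputs. It maintains an estimate
$\widehat\alpha_t$ of $\alpha$, with blocks $\widehat\alpha_{i,t}$. We call the
choice in period $t$ \emph{greedy} if $a_t$ maximizes
$v_t^\top\widehat\alpha_{i,t-1}$ over $i$.

\medskip\noindent
\textbf{Phase 1: Coefficient Stabilization} ($t\le T_1$). Arms are drawn uniformly
and independently of everything else. At time $T_1$, each $\widehat\alpha_{i,T_1}$
is computed by 2SLS of $R_s$ on $v_s$ with instruments $z_s$, using the periods in
which $a_s=i$.

\medskip\noindent
\textbf{Phase 2: Covariance Stabilization} ($T_1<t\le T_2$). The choice is greedy
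and the estimate is frozen at $\widehat\alpha_t=\widehat\alpha_{T_1}$.

\medskip\noindent
\textbf{Phase 3: Policy Improvement} ($T_2<t\le T$). The choice is greedy.
Afterwards, $\widehat\alpha_t$ is computed by 2SLS of $R_s$ on $\widetilde v_s$
with instruments $z_s$, using the periods $T_1<s\le t$.

\medskip
Ties and singular matrices may be handled by any rule that does not look into the
future. We write $\cF_t$ for the $\sigma$-field generated by all data and
randomization through period $t$, and $\E_t$ for expectation given $\cF_t$. We also
set
\[
m\coloneqq\min\{T_1,\,T_2-T_1\},\qquad d_t\coloneqq\|\widehat\alpha_t-\alpha\| .
\]

\subsection{A Common Form for the Estimates}

The estimate is updated at the times in
$\cU\coloneqq\{T_1\}\cup\{T_2+1,\ldots,T\}$. The sample windows are
$I_{T_1}\coloneqq\{1,\ldots,T_1\}$ and $I_t\coloneqq\{T_1+1,\ldots,t\}$ for $t>T_2$.
For $s\le T_1$, let $w_s\in\R^{Kq}$ have $z_s$ in block $a_s$ and zeros elsewhere.
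For $s>T_1$, let $w_s\coloneqq z_s$. Every update is then a 2SLS regression of $R_s$
on $\widetilde v_s$ with instruments $w_s$. (In Phase~1 the moment matrices are
block diagonal, so this regression splits into the $K$ separate ones.)

We collect the relevant moments side by side in one matrix:
\[
Y_s\coloneqq\bigl(w_s\widetilde v_s^\top,\ w_sw_s^\top,\ w_s\varepsilon_s\bigr),
\qquad
\overline Y_t=(A_t,Q_t,g_t)\coloneqq\frac1{|I_t|}\sum_{s\in I_t}Y_s
\quad(t\in\cU).
\]
Let $B(A,Q)\coloneqq(A^\top Q^{-1}A)^{-1}A^\top Q^{-1}$. By definition, the 2SLS
estimate is $B(A_t,Q_t)$ times the average of $w_sR_s$ over $I_t$. This average
equals $A_t\alpha+g_t$. Therefore, whenever the inverses exist,
\begin{equation}\label{eq:error}
\widehat\alpha_t-\alpha=B(A_t,Q_t)\,g_t,\qquad t\in\cU .
\end{equation}

\section{Theoretical Results}\label{sec:results}

\begin{assumption}\label{ass}
The triples $(v_t,z_t,\varepsilon_t)$ are i.i.d.\ and satisfy the following.
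\begin{enumerate}[label=(\roman*)]
\item $\E[e^{\lambda_0|\varepsilon_t|}]<\infty$ for some $\lambda_0>0$.
\item $\E[z_t\varepsilon_t]=0$.
\item $\|v_t\|\le b$ and $\|z_t\|\le b$ almost surely, for some $b\ge1$.
\item $A^*\coloneqq\E[z_t(v_t^*)^\top]$ has rank $Kp$, and
$Q^*\coloneqq\E[z_tz_t^\top]$ is positive definite.
\item For some $L>0$, $\Pr(|v_t^\top(\alpha_i-\alpha_j)|\le u)\le Lu$ for all
$u>0$ and $i\ne j$.
\end{enumerate}
\end{assumption}

This is Assumption~1 of LLZ, except that (i) is weaker than their requirement of
sub-Gaussian noise. The margin condition (v) extends to $u=0$ by taking a limit, so
$a_t^*$ is almost surely unique. All constants below may depend on $\alpha$ and on
the law of $(v_t,z_t,\varepsilon_t)$, but not on $T_1$, $T_2$, or $T$.

\subsection{Regret Analysis}

\begin{theorem}\label{thm:regret}
Under Assumption~\ref{ass}, there are constants $C,c>0$ such that, for all
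$1\le T_1<T_2<T$, IV-Greedy satisfies
\[
\Reg(T)\le C\bigl(T_2+\log T+Te^{-cm}\bigr).
\]
In particular, let $T_1=C_1\log T$ and $T_2=(C_1+C_2)\log T$, rounded to integers,
for any constants $C_1,C_2\ge1/c$. Then $\Reg(T)=\mathcal{O}(\log T)$.
\end{theorem}

The second assertion is Theorem~1 of LLZ. To see why it holds, let
$Y^*\coloneqq(A^*,Q^*,0)$ and write, for $t>T_2$,
\begin{equation}\label{eq:split}
\overline Y_t-Y^*
=\underbrace{\frac1{|I_t|}\sum_{s\in I_t}(Y_s-\E_{s-1}Y_s)}_{\text{noise}}
+\underbrace{\frac1{|I_t|}\sum_{s\in I_t}(\E_{s-1}Y_s-Y^*)}_{\text{drift}} .
\end{equation}
The only event that we need is the one on which the noise is small at every update:
\[
\cE_\delta\coloneqq\biggl\{
\Bigl\|\frac1{|I_t|}\sum_{s\in I_t}(Y_s-\E_{s-1}Y_s)\Bigr\|\le\delta
\ \text{ for all }t\in\cU\biggr\}.
\]
It fails with probability exponentially small in $m$ (Lemma~\ref{lem:noise}). The
drift is at most a constant $D$ times the largest past error
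(Lemma~\ref{lem:greedy}). Finally, \eqref{eq:error} gives $d_t\le\kappa\|g_t\|$ for
a constant $\kappa$, as long as $\overline Y_t$ lies in a fixed neighborhood of
$Y^*$.

One might fear that errors grow by a factor of $D\kappa$ each time they pass
through this loop. They do not, because the last column $g_t$ has no drift: it is
an average of $z_s\varepsilon_s$, which does not involve the actions. Past errors
only have to be small enough to keep $\overline Y_t$ in the neighborhood. A small
$\delta$ ensures this (Lemma~\ref{lem:stable}). The regret in period $t+1$ is then
at most of order $\E\|g_t\|^2=\mathcal{O}(1/(t-T_1))$, and these terms sum to
$\mathcal{O}(\log T)$.

\subsection{Statistical Inference}

The same lemmas give the limiting distribution of the terminal estimate. Let
$B^*\coloneqq B(A^*,Q^*)$ and $\Gamma\coloneqq\E[\varepsilon_t^2z_tz_t^\top]$.

\begin{theorem}\label{thm:clt}
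Under Assumption~\ref{ass}, if $m\to\infty$ as $T\to\infty$, then
\[
\sqrt{T-T_1}\,(\widehat\alpha_T-\alpha)\rightsquigarrow
\mathcal{N}\bigl(0,\,B^*\Gamma(B^*)^\top\bigr).
\]
If $\Gamma=\sigma^2Q^*$, the limiting covariance equals
$\sigma^2\bigl((A^*)^\top(Q^*)^{-1}A^*\bigr)^{-1}$.
\end{theorem}

\begin{remark}
Theorem~2 of LLZ states the second formula, with
$\sigma^2=\operatorname{Var}(\varepsilon_t)$. Its proof implicitly uses the
homoskedasticity condition $\Gamma=\sigma^2Q^*$, without which the formula can
fail. For example, let $K=2$, $\alpha_1=1$, $\alpha_2=-1$, and let $v_t$ be uniform
on $[-1,1]$. Take $z_t=(\max\{v_t,0\},\min\{v_t,0\})^\top$, and let $\varepsilon_t$
be $v_t$ times an independent fair sign. LLZ's assumptions hold, with
$A^*=Q^*=\mathrm{Id}/6$, $\Gamma=\mathrm{Id}/10$, and $\sigma^2=1/3$. The limiting
covariance is $3.6\,\mathrm{Id}$, whereas the second formula gives $2\,\mathrm{Id}$.
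\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have reproved the logarithmic regret of IV-Greedy by separating the noise in its
sample moments from their drift. The noise concentrates under any policy. The drift
carries the dynamic selection, but it does not reach the instrument--noise moment,
which sets the size of the estimation error. The decomposition also shows what the
two initial phases do. Phase~1 makes the initial drift small, and Phase~2 makes
every later window long enough for its noise to be small.

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}\Large Appendix\end{center}

Assumption~\ref{ass} is in force throughout. Note that $(v_s,z_s,\varepsilon_s)$ is
independent of $\cF_{s-1}$, and that in Phase~1 the arm $a_s$ is independent of
both. By (ii), it follows that
\begin{equation}\label{eq:nodrift}
\E_{s-1}[w_s\varepsilon_s]=0\qquad\text{for every }s .
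\end{equation}

\section{A Concentration Inequality}

The first lemma is the usual Chernoff argument for martingales.

\begin{lemma}\label{lem:noise}
For each $\delta>0$, there are constants $C_\delta,c_\delta>0$ such that
$\Pr(\cE_\delta^{\mathsf c})\le C_\delta e^{-c_\delta m}$.
\end{lemma}

\begin{proof}
Fix a window $I_t$ of length $n$. For $s\in I_t$, let $\xi_s$ be the entry of
$Y_s-\E_{s-1}Y_s$ in a fixed position. By (iii) and \eqref{eq:nodrift},
$|\xi_s|\le H_s\coloneqq2b^2+b|\varepsilon_s|$. By (i),
$M\coloneqq\lambda_0^{-2}\E[e^{\lambda_0H_s}]$ is finite. For
$|\lambda|\le\lambda_0$, the exponential series gives
\[
\E_{s-1}[e^{\lambda\xi_s}]
\le\E_{s-1}\bigl[1+\lambda\xi_s+(\lambda/\lambda_0)^2e^{\lambda_0H_s}\bigr]
=1+M\lambda^2\le e^{M\lambda^2}.
\]
Each $Y_s$ has at most $N\coloneqq Kq(Kp+Kq+1)$ entries. Put
$u\coloneqq\delta/\sqrt N$, $\lambda\coloneqq\min\{\lambda_0,u/(2M)\}$, and
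$c_\delta\coloneqq\lambda u/2$. Successive conditioning and Markov's inequality,
applied with $\pm\lambda$, give
\[
\Pr\Bigl(\Bigl|\frac1n\sum_{s\in I_t}\xi_s\Bigr|>u\Bigr)
\le2e^{-n(\lambda u-M\lambda^2)}\le2e^{-c_\delta n}.
\]
The first window has length at least $m$, and the others have distinct lengths
greater than $m$. A union bound over entries and windows yields
$\Pr(\cE_\delta^{\mathsf c})\le2N\sum_{n\ge m}e^{-c_\delta n}
=2Ne^{-c_\delta m}/(1-e^{-c_\delta})$.
\end{proof}

\section{The Stabilization Phases and Beyond}

\begin{lemma}\label{lem:greedy}
Let $D\coloneqq2K^2Lb^3$. For every $s>T_1$, almost surely,
\[
\E_{s-1}[r_s]\le Dd_{s-1}^2
\qquad\text{and}\qquad
\|\E_{s-1}Y_s-Y^*\|\le Dd_{s-1}.
\]
\end{lemma}

\begin{proof}
A greedy choice satisfies $(v_s^*-\widetilde v_s)^\top\widehat\alpha_{s-1}\le0$, so
\[
r_s\le(v_s^*-\widetilde v_s)^\top(\alpha-\widehat\alpha_{s-1})\le2bd_{s-1}.
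\]
If $a_s\ne a_s^*$, then $r_s=|v_s^\top(\alpha_i-\alpha_j)|$ for some $i<j$. Since
$v_s$ is independent of $\cF_{s-1}$, condition (v) and a union bound over these
pairs give
\[
\Pr(a_s\ne a_s^*\mid\cF_{s-1})\le K^2Lb\,d_{s-1}.
\]
The first block of $\E_{s-1}Y_s-Y^*$ is $\E_{s-1}[z_s(\widetilde v_s-v_s^*)^\top]$,
and the other two blocks are zero. Both $r_s$ and
$\|z_s(\widetilde v_s-v_s^*)^\top\|$ vanish when $a_s=a_s^*$. Otherwise they are at
most $2bd_{s-1}$ and $2b^2$, respectively. Multiplying these bounds by the
probability above, and using $b\ge1$, proves both claims.
\end{proof}

\begin{lemma}\label{lem:stable}
There are constants $\kappa,\delta_0>0$ such that, for every
$\delta\in(0,\delta_0]$, almost surely on $\cE_\delta$,
\[
\|\overline Y_t-Y^*\|\le(1+D\kappa)\delta
\quad\text{and}\quad
d_t\le\kappa\|g_t\|
\qquad\text{for all }T_2<t\le T .
\]
\end{lemma}

\begin{proof}
We first choose the constants. In Phase~1, $\E_{s-1}Y_s$ equals a fixed matrix
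$Y^\circ=(A^\circ,Q^\circ,0)$. Here $A^\circ$ and $Q^\circ$ are block diagonal,
with blocks $\E[z_sv_s^\top]/K$ and $Q^*/K$. For nonzero $x\in\R^p$, condition (iv)
gives $\E[z_sv_s^\top]x=A^*(x^\top,\ldots,x^\top)^\top\ne0$. So $A^\circ$ has full
column rank and $Q^\circ$ is positive definite, just like $A^*$ and $Q^*$. The map
$B$ is therefore defined and continuous near both pairs, and hence bounded near
them. By \eqref{eq:error}, there are $\eta,\kappa>0$ such that
\begin{equation}\label{eq:local}
d_t\le\kappa\|g_t\|\quad\text{whenever}\quad
\begin{cases}
t=T_1\ \text{ and }\ \|\overline Y_t-Y^\circ\|\le\eta,&\text{or}\\
t>T_2\ \text{ and }\ \|\overline Y_t-Y^*\|\le\eta.
\end{cases}
\end{equation}
Set $\delta_0\coloneqq\eta/(1+D\kappa)$.

Now suppose that $\cE_\delta$ occurs, with $\delta\le\delta_0$. By
\eqref{eq:nodrift}, $\|g_t\|\le\delta$ for all $t\in\cU$. Moreover,
$\|\overline Y_{T_1}-Y^\circ\|\le\delta\le\eta$, so \eqref{eq:local} gives
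$d_{T_1}=\cdots=d_{T_2}\le\kappa\delta$.

Let $t>T_2$, and assume that $d_s\le\kappa\delta$ for $T_1\le s<t$. By
\eqref{eq:split} and Lemma~\ref{lem:greedy},
\[
\|\overline Y_t-Y^*\|\le\delta+D\kappa\delta\le\eta .
\]
Then \eqref{eq:local} gives $d_t\le\kappa\|g_t\|\le\kappa\delta$, which completes
the induction.
\end{proof}

\section{Proof of Theorem~\ref{thm:regret}}

Take $\delta=\delta_0$. In every period, $r_t\le\bar r\coloneqq2b\|\alpha\|$. For
$T_2<t<T$, we use Lemmas~\ref{lem:greedy} and~\ref{lem:stable} on $\cE_\delta$, and
this trivial bound on its complement, to obtain the almost sure inequality
\[
\E_t[r_{t+1}]\le D\kappa^2\|g_t\|^2+\bar r\,\mathbb{I}(\cE_\delta^{\mathsf c}).
\]
The vector $g_t$ is the average of the $t-T_1$ i.i.d.\ centered vectors
$z_s\varepsilon_s$, so $\E\|g_t\|^2\le b^2\E[\varepsilon_1^2]/(t-T_1)$. We take
unconditional expectations, sum over $t$, and charge $\bar r$ for each of the first
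$T_2+1$ periods. By Lemma~\ref{lem:noise},
\[
\Reg(T)\le\bar r\,(T_2+1)
+D\kappa^2b^2\,\E[\varepsilon_1^2]\sum_{t=T_2+1}^{T-1}\frac1{t-T_1}
+\bar r\,C_\delta Te^{-c_\delta m}.
\]
The sum is at most $\sum_{n=2}^T1/n\le\log T$. This proves the first assertion with
$c=c_\delta$. For the stated phase lengths, $T_2=\mathcal{O}(\log T)$ and
$m\ge c^{-1}\log T-2$. Hence $Te^{-cm}\le e^{2c}$, and the second assertion follows.
\qed

\section{Proof of Theorem~\ref{thm:clt}}

For each fixed $\delta\in(0,\delta_0]$, Lemmas~\ref{lem:noise} and~\ref{lem:stable}
give
\[
\Pr\bigl(\|\overline Y_T-Y^*\|>(1+D\kappa)\delta\bigr)
\le C_\delta e^{-c_\delta m}\longrightarrow0 .
\]
Thus $\overline Y_T\to Y^*$ in probability. Consequently, \eqref{eq:error} holds at
$t=T$ with probability tending to one, and $B(A_T,Q_T)\to B^*$ in probability.
Since $T-T_1>m\to\infty$, the central limit theorem for i.i.d.\ vectors gives
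$\sqrt{T-T_1}\,g_T\rightsquigarrow\mathcal{N}(0,\Gamma)$. Slutsky's lemma now proves
the first assertion. The second follows from the identity
$B^*Q^*(B^*)^\top=\bigl((A^*)^\top(Q^*)^{-1}A^*\bigr)^{-1}$. \qed

\end{document}
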